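\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\Esnap}{E_{\rm snap}}
\newcommand{\Eeig}{E_{\rm eig}}
\newcommand{\Esub}{E_{\rm sub}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Order barriers for parametric reduced spaces built from POD data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor reduced order model (ROM) for a parametric parabolic problem interpolates whole trajectories between parameter samples and then extracts a local reduced space. If the solution has $p$ bounded parameter derivatives and the sampling grid has step $\delta$, the interpolation contributes an error $O(\delta^p)$, with no assumption on spectral gaps. Many other ROMs keep only the proper orthogonal decomposition (POD) of each sampled trajectory and discard its temporal coefficients. The paper finds the best worst-case order of any method that sees the problem only through such data. Let $p\ge2$, and let each trajectory span at most $\ell\ge2$ dimensions. For reduced spaces of dimension $\ell$, the optimal order is $(p+1)/2$ if the POD modes and eigenvalues are known. It is $1+(p-1)/(\ell+1)$ if only the POD spaces are known, as in Grassmann interpolation. With either kind of data, order $p$ is attainable exactly when the reduced dimension is at least $p\ell$, for any number of parameters. The upper bounds are constructive and extend to trajectories of approximately low rank. The lower bounds are realized by the heat equation with a parameter dependent source.
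\end{abstract}

\section{Introduction}
A single trajectory of a parabolic problem can often be approximated in a much smaller space than the whole parametric family of solutions. This makes it attractive to build a separate reduced space for each incoming parameter value, using trajectories computed at a few sampled values.

The classical approach is to compress first and interpolate afterwards. Amsallem and Farhat~\cite{AF} interpolate the sampled POD spaces on the Grassmann manifold, and Zhang, Mak and Dunson~\cite{ZMD} predict them by Gaussian process regression. Related methods retain the eigenvalues as well and interpolate Gramian or covariance matrices~\cite{Son,Mus}. Error estimates for Grassmann interpolation start from a smooth map from parameters to subspaces; see, e.g.,~\cite{JZ}. Alber, Bachmayr, Scheichl and Yang~\cite{ABSY} recently derived such smoothness, together with convergence rates, for local spectral spaces of elliptic problems. They assume a uniform spectral gap, and they observe numerically that the approximation deteriorates without one.

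The tensor ROM of Mamonov and Olshanskii~\cite{MO1} reverses the two operations. It interpolates the space--time slices of a low-rank tensor decomposition (LRTD) of the snapshots, and only then computes a POD. In~\cite{MO2} the approximation error of the resulting $\ell$-dimensional space is bounded in terms of $\varepsilon+\delta^p+\Lambda_{\ell+1}^{1/2}$. Here $\varepsilon$ is the compression accuracy, $\delta$ is the step of the parameter grid, $p$ is the smoothness in the parameters, and $\Lambda_{\ell+1}$ is the largest POD tail of a single trajectory. The analysis is extended in~\cite{VCG} to mass-weighted bases and other interpolants. No spectral gap enters the bound. This matters for parabolic problems, where the last retained POD eigenvalue, and with it the gap, is typically very small.

It is natural to ask whether such an estimate really needs the snapshot tensor. A reduced space does not depend on how the states of a trajectory are arranged in time. One might therefore expect that a good enough algorithm could obtain the same estimate from the sampled POD bases alone. We know of no earlier work on this question, and we show that the answer is negative. For $p\ge2$ and trajectories of rank at most $\ell\ge2$, the optimal worst-case orders in $\delta$ at reduced dimension $\ell$ are
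\[
p\ \ \text{(snapshots)},\qquad \frac{p+1}2\ \ \text{(POD eigenpairs)},\qquad 1+\frac{p-1}{\ell+1}\ \ \text{(POD spaces)}.
\]
Thus, for large $\ell$, no method that sees only the POD spaces can guarantee much more than first order. Enlarging the reduced space restores order $p$ at dimension $p\ell$ and not before. This threshold does not depend on the number $D$ of parameters, whereas merging the neighboring bases takes up to $p^D\ell$ vectors.

The reason for the loss is that POD data do not change when the temporal coefficients are rotated. A rotation that is singular between two samples can turn one smooth family into another, with a different range in between. The lower bounds exploit this by the usual argument of optimal recovery~\cite{MR}. The rotation ambiguity itself is familiar from phase retrieval~\cite{BD}, and our example for POD spaces rests on the classical sensitivity of a Jordan block~\cite{TE}. The barriers concern estimates that hold uniformly over a class of problems. They do not contradict higher orders under a fixed gap, and they do not apply to methods that also use temporal coefficients or reduced operators.

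Section~\ref{s:setup} states the problem and the three kinds of data. Section~\ref{s:prelim} contains preliminaries. In Section~\ref{s:upper} we construct reduced spaces from POD data and estimate their errors. Lower bounds follow in Section~\ref{s:lower}, and the main theorem in Section~\ref{s:error}. Section~\ref{s:ex} gives further examples, with polynomial data, with a single fixed problem, and with scattered samples.

\section{Problem formulation}\label{s:setup}
We use the setting of~\cite{MO2}. Let $\cA=[0,1]^D$, and for $\alpha\in\cA$ let $a_\alpha$ be a bilinear form on $H^1_0(\Omega)$ that is bounded and elliptic uniformly in $\alpha$. Let $V_h\subset H_0^1(\Omega)$ be a finite element space of dimension $M$ on a quasi-uniform mesh. With $\Delta t=T/N$ and a given $u_h^0$, the full order model is
\begin{equation}\label{FOM}
\Big(\frac{u_h^n-u_h^{n-1}}{\Delta t},v\Big)_0+a_\alpha(u_h^n,v)=f^n_\alpha(v)\qquad\forall\,v\in V_h,\quad n=1,\dots,N.
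\end{equation}
The subscripts $0$ and $1$ refer to $L^2(\Omega)$ and $H^1(\Omega)$. If $\mathrm M$ is the mass matrix and $\mathbf u^n$ is the coefficient vector of $u_h^n$, the normalized snapshot matrix is
\[
X(\alpha)=N^{-1/2}\,\mathrm M^{1/2}[\mathbf u^1(\alpha),\dots,\mathbf u^N(\alpha)]\in\R^{M\times N}.
\]
A subspace $W\subset\R^M$ corresponds to the space $W_h\subset V_h$ with coefficient vectors in $\mathrm M^{-1/2}W$. Writing $P_W$ and $P_{W_h}$ for the Euclidean and $L^2$-orthogonal projectors, we measure the quality of $W$ by
\[
e(X,W)=\|(I-P_W)X\|_F=\Big(\frac1N\sum_{n=1}^N\|u_h^n-P_{W_h}u_h^n\|_0^2\Big)^{1/2}.
\]
The POD eigenvalues of the trajectory are the squared singular values $\sigma_i^2(X)$. We set
\[
e_\ell(X)=\min_{\dim W\le\ell}e(X,W)=\Big(\sum_{i>\ell}\sigma_i^2(X)\Big)^{1/2},\qquad
\Lambda_{\ell+1}=\sup_{\alpha\in\cA}e_\ell(X(\alpha))^2 .
\]
For an integer $p\ge1$ let $\|X\|_{C^p}=\max_{|\mu|\le p}\sup_{\cA}\|\partial^\mu X\|_F$, where $\mu$ is a multi-index. For smooth data and under a mild restriction on $\Delta t$, this norm is bounded independently of the discretization~\cite[Section~5.1]{MO2}. We normalize it to be at most one.

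Constants $c,C>0$ depend only on $p$ and $D$, unless we say otherwise. Constants $c_\ell,C_\ell>0$ may depend on $\ell$ as well. None of them depends on $\delta$, $M$ or $N$.

\subsection{Sampled data and recoveries}
The parameter is sampled on the uniform Cartesian grid of step $\delta$, where $1/\delta$ is an integer. We compare three kinds of data at the nodes $\ha$:
\begin{enumerate}
\item \emph{snapshots}, that is, the matrices $X(\ha)$, which are the slices of the snapshot tensor;
\item \emph{eigenpairs}, that is, all POD modes and eigenvalues, or equivalently the Gramians $G(\ha)=X(\ha)X(\ha)^T$;
\item \emph{spaces}, that is, the spans $W(\ha)$ of $\ell$ leading POD modes.
\end{enumerate}
A \emph{recovery of dimension $r$} is any rule that assigns a subspace of $\R^M$ of dimension at most $r$ to the data and a point $\alpha\in\cA$. It may use all the nodes, and it need not be continuous or computable. To isolate the effect of sampling, we test recoveries on the class
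\[
\cX=\{X:\ \|X\|_{C^p}\le1,\ \ \Lambda_{\ell+1}=0\}.
\]
The error of a recovery is the supremum of $e(X(\alpha),W)$ over $X\in\cX$ and $\alpha\in\cA$, where $W$ is its output. If the spaces $W(\ha)$ are not unique, the supremum runs over their choice too. The infimum of this error over all recoveries of dimension $r$ is denoted by $\Esnap(r)$, $\Eeig(r)$ or $\Esub(r)$, according to the data. Each kind of data can be computed from the preceding one, so
\begin{equation}\label{order}
\Esnap(r)\le\Eeig(r)\le\Esub(r).
\end{equation}

\section{Preliminaries}\label{s:prelim}
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. We use standard facts on singular values and exterior powers~\cite{Bh}, among them
\[
\|AB^T\|_*\le\|A\|_F\|B\|_F,\qquad \|\wedge^kA\|=\sigma_1(A)\cdots\sigma_k(A).
\]
Both $e(\cdot,W)$ and $e_\ell(\cdot)$ are $1$-Lipschitz in the Frobenius norm.

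\subsection{Interpolation and the local LRTD space}
Let $2\le L\le1/\delta+1$. For each $\alpha\in\cA$ fix an \emph{$L$-stencil} $\{\ha_k\}$: a product of $L$ consecutive nodes in each direction whose convex hull contains $\alpha$. The points $y_k=(\ha_k-\alpha)/\delta$ lie in the cube $\Box=[-L,L]^D$. Their tensor product Lagrange polynomials satisfy
\begin{equation}\label{Leb}
\sum_k|\chi_k(y)|\le C(L,D)\qquad\forall\,y\in\Box .
\end{equation}
We abbreviate $\chi_k=\chi_k(0)$. For $L\in\{p,p+1\}$ and $\|X\|_{C^p}\le1$, Taylor's formula gives
\begin{equation}\label{interp}
\|\widetilde X-X(\alpha)\|_F\le C\delta^p,\qquad\text{where }\ \widetilde X=\sum_k\chi_kX(\ha_k).
\end{equation}
The span $W$ of $\ell$ leading left singular vectors of $\widetilde X$ is the local space of the LRTD--ROM, in its mass-weighted form and without compression error. By the Lipschitz property,
\begin{equation}\label{LRTD}
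e(X(\alpha),W)\le e_\ell(X(\alpha))+C\delta^p .
\end{equation}
This is the estimate from~\cite{MO2} that we try to match with less data.

\subsection{Matrix families as solutions of the heat equation}
The lower bounds use small matrix families. They all arise from one parabolic equation.

\begin{lemma}\label{L:heat}
Let $m\le M$ and $\ell<N$. There are matrices $\Psi\in\R^{M\times m}$ and $\Gamma\in\R^{N\times\ell}$ with orthonormal columns and the following property. For each $Y\in C^p(\cA;\R^{m\times\ell})$, the family $X=\Psi Y\Gamma^T$ is generated by \eqref{FOM} with $a_\alpha(u,v)=(\nabla u,\nabla v)_0$, $u_h^0=0$, and a source that satisfies
\[
\|\partial^\mu f_\alpha^n\|_0\le\sqrt{2\ell}\,(\pi\ell/T+\omega_m)\,\|Y\|_{C^p},\qquad|\mu|\le p.
\]
Here $\omega_m$ is the $m$th discrete Dirichlet eigenvalue, which stays bounded as $h\to0$.
\end{lemma}
\begin{proof}
Let $\psi_1,\dots,\psi_m\in V_h$ be $L^2$-orthonormal discrete eigenfunctions with eigenvalues $\omega_1\le\dots\le\omega_m$. Put $g_k^n=\sqrt2\sin(k\pi n/N)$ for $k=1,\dots,\ell$. Then $u_h^n=\sum_{i,k}Y_{ik}(\alpha)g_k^n\psi_i$ solves \eqref{FOM} with
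\[
f^n_\alpha=\sum_{i,k}Y_{ik}(\alpha)\Big(\frac{g_k^n-g_k^{n-1}}{\Delta t}+\omega_ig_k^n\Big)\psi_i,
\]
and the bound follows from the Cauchy--Schwarz inequality. The columns of $\Psi$ are the coefficient vectors of the $\psi_i$ multiplied by $\mathrm M^{1/2}$, and $\Gamma_{nk}=N^{-1/2}g_k^n$.
\end{proof}

From now on we identify $Y$ with $\Psi Y\Gamma^T$. Since $Y$ has $\ell$ columns, it belongs to $\cX$ as soon as $\|Y\|_{C^p}\le1$.

If several families have the same data, a recovery returns the same space for all of them. To bound its error from below, we use the following observation for $Z_1,\dots,Z_\nu\in\R^{m\times\ell}$ and $\dim W\le r<m$:
\begin{equation}\label{trace}
\sum_{i=1}^\nu Z_iZ_i^T\succeq b^2I_m\quad\Longrightarrow\quad\max_ie(Z_i,W)\ge b\Big(\frac{m-r}\nu\Big)^{1/2}.
\end{equation}
Indeed, $\sum_ie(Z_i,W)^2\ge b^2\tr\big((I-P_W)\Psi\Psi^T\big)\ge b^2(m-r)$.

\section{Approximation estimates}\label{s:upper}
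In this section $\|X\|_{C^p}\le1$, and $\Lambda_{\ell+1}$ may be positive.

\subsection{Reduced spaces from eigenpairs}
The Gramian $G$ is a $C^p$ function of $\alpha$. Interpolating it and taking a square root would give order $p/2$. Another half order comes from a cancellation, provided that the stencil has one more node in each direction.

\begin{theorem}\label{T:eig}
Let $p\ge1$, $\ell\le M$ and $\delta\le1/p$. On the $(p+1)$-stencil of $\alpha$ form the symmetric matrix $\widetilde G=\sum_k\chi_kG(\ha_k)$. Let $W$ be spanned by orthonormal eigenvectors for its $\ell$ largest eigenvalues. Then
\[
e(X(\alpha),W)\le e_\ell(X(\alpha))+C\delta^{(p+1)/2}.
\]
\end{theorem}
\begin{proof}
Put $Y_k=X(\ha_k)-X(\alpha)$ and $\overline Y=\sum_k\chi_kY_k=\widetilde X-X(\alpha)$. Since $\sum_k\chi_k=1$, expanding the products gives
\[
\widetilde G=\widetilde X\widetilde X^T+H,\qquad H=\sum_k\chi_kY_kY_k^T-\overline Y\,\overline Y^T.
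\]
By Taylor's formula, $Y_k=\sum_{i=1}^{p-1}\delta^iT_i(y_k)+R_k$ with $\|R_k\|_F\le C\delta^p$. Here $T_i$ is a homogeneous matrix polynomial of degree $i$, and $\|T_i\|_F\le C$ on $\Box$. Hence
\[
Y_kY_k^T=\sum_{\substack{i,i'\ge1\\ i+i'\le p}}\delta^{i+i'}T_i(y_k)T_{i'}(y_k)^T+H_k,\qquad\|H_k\|_*\le C\delta^{p+1}.
\]
The sum is the value at $y_k$ of a polynomial of degree at most $p$ that vanishes at $y=0$. The interpolation reproduces this polynomial, so it contributes nothing to $H$. With \eqref{Leb} and \eqref{interp} we obtain $\|H\|_*\le C\delta^{p+1}$.

Let $P=P_W$, and let $P'$ project on $\ell$ leading left singular vectors of $\widetilde X$. Ky Fan's maximum principle gives $\tr(P\widetilde G)\ge\tr(P'\widetilde G)$. Since $\|P-P'\|\le1$,
\[
e(\widetilde X,W)^2=\tr(\widetilde X\widetilde X^T)-\tr(P\widetilde G)+\tr(PH)
\le e_\ell(\widetilde X)^2+\tr\big((P-P')H\big)\le e_\ell(\widetilde X)^2+\|H\|_*.
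\]
Take square roots and use \eqref{interp} to replace $\widetilde X$ by $X(\alpha)$ on both sides.
\end{proof}

\begin{remark}[Truncated data]
It is enough to store $\ell$ eigenpairs at each node. This changes $H$ by at most $C\Lambda_{\ell+1}$ in the nuclear norm, so it adds $C\Lambda_{\ell+1}^{1/2}$ to the estimate.
\end{remark}

\subsection{Reduced spaces from POD spaces}
Let $p\ge2$. Suppose that at each node we know a space $W(\ha)$ of dimension at most $\ell$ with
\begin{equation}\label{tau}
e(X(\ha),W(\ha))\le\tau,
\end{equation}
for a known $\tau\ge0$. POD spaces satisfy this with $\tau=\Lambda_{\ell+1}^{1/2}$. Set
\[
\eta=\tau+\delta^p,\qquad L=(\ell+1)(p-1)+1,
\]
and assume that $L\le1/\delta+1$. Fix $\alpha$ with its $L$-stencil, and let $P_k$ project on $W(\ha_k)$.

Consider the $\R^M$-valued polynomials $q(y)=\sum_{|\mu|<p}q_\mu y^\mu$ with the Hilbert norm
\[
\cN(q)^2=\sum_{|\mu|<p}\delta^{-2|\mu|}|q_\mu|^2+\eta^{-2}\sum_k|(I-P_k)q(y_k)|^2 .
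\]
The norm is moderate for polynomials that vary slowly and pass close to the sampled spaces. Let $s_1\ge s_2\ge\dots$ be the singular values of the evaluation map $\cT q=q(0)$ from this Hilbert space to $\R^M$, with $s_i=0$ for $i>M$. We define $W_r$ as the span of the first $\min\{r,M\}$ left singular vectors of $\cT$. This is a dominant eigenspace of a Gaussian posterior covariance, and in that respect the construction resembles~\cite{ZMD}.

\begin{lemma}\label{L:Q}
For $r\ge\ell$ we have $e(X(\alpha),W_r)\le C_\ell\,s_{r+1}$. If $s=s_{r+1}>0$, then there is an $(r+1)\times(r+1)$ matrix polynomial $Q$ of total degree less than $p$ such that
\begin{equation}\label{Q}
Q(0)=sI,\qquad\max_\Box\|Q(y)-sI\|\le C_\ell\,\delta,\qquad\sigma_{\ell+1}(Q(y_k))\le\eta\quad\forall\,k.
\end{equation}
\end{lemma}
\begin{proof}
Let $q^1,\dots,q^N$ be the columns of the Taylor polynomial of degree $p-1$ of $y\mapsto X(\alpha+\delta y)$. Its coefficient of $y^\mu$ has Frobenius norm at most $\delta^{|\mu|}$, and its remainder at $y_k$ is at most $C_\ell\delta^p$. Together with \eqref{tau} this gives $\sum_n\cN(q^n)^2\le C_\ell$. The first claim follows, since $|(I-P_{W_r})q^n(0)|\le s_{r+1}\cN(q^n)$.

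Next, let $q_1,\dots,q_{r+1}$ be $\cN$-orthonormal with $\cT q_i=s_iv_i$, where $V=[v_1,\dots,v_{r+1}]$ has orthonormal columns. Define
\[
\widehat Q=\Big[\frac s{s_1}q_1,\dots,\frac s{s_{r+1}}q_{r+1}\Big],\qquad Q=V^T\widehat Q .
\]
Then $Q(0)=sI$, and $\cN(\widehat Q\xi)\le|\xi|$ for all $\xi\in\R^{r+1}$. Thus the coefficient of $y^\mu$ in $Q$ has norm at most $\delta^{|\mu|}$. Moreover, $Q(y_k)$ is within $\eta$ of the matrix $V^TP_k\widehat Q(y_k)$, whose rank is at most $\ell$.
\end{proof}

It remains to find how large $s$ can be in \eqref{Q}.

\begin{theorem}\label{T:sub}
Let $p\ge2$ and $(\ell+1)(p-1)\delta\le1$. Assume \eqref{tau} and put $\eta=\tau+\delta^p$. Then for all $\alpha\in\cA$,
\begin{align}
e(X(\alpha),W_\ell)&\le C_\ell\big(\eta+\eta^{1/(\ell+1)}\delta^{\ell/(\ell+1)}\big),\label{sub1}\\
e(X(\alpha),W_{p\ell})&\le C_\ell\,\eta.\label{sub2}
\end{align}
\end{theorem}
\begin{proof}
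By Lemma~\ref{L:Q} it suffices to bound $s=s_{r+1}$, and we may assume $s>0$.

Let $r=\ell$. The polynomial $\det Q$ has degree at most $L-1$, so it equals its interpolant on the stencil. From \eqref{Leb} and \eqref{Q},
\[
s^{\ell+1}=\det Q(0)\le C_\ell\max_k|\det Q(y_k)|\le C_\ell\,\eta\,(s+\delta)^\ell .
\]
Considering the cases $s\ge\delta$ and $s<\delta$ gives \eqref{sub1}.

Let $r=p\ell$. We shall find $p$ points on one line through the origin at which $Q$ is close to rank $\ell$. They need not be nodes. Put
\[
a=\max_\Box\|\wedge^\ell Q(y)\|\ge s^\ell>0,
\]
and let the maximum be attained at $y^*$. By \eqref{Q}, $\|\wedge^{\ell+1}Q(y_k)\|\le\eta a$ for all $k$. The matrix polynomial $\wedge^{\ell+1}Q$ has degree at most $L-1$. Therefore \eqref{Leb} gives
\begin{equation}\label{wedge}
\|\wedge^{\ell+1}Q(y)\|\le C_\ell\,\eta a\qquad\forall\,y\in\Box .
\end{equation}

Choose unit vectors $\xi,\xi'$ such that the polynomial $\phi(t)=\langle\wedge^\ell Q(ty^*)\xi,\xi'\rangle$ has $\phi(1)=a$. Its degree is at most $d=\ell(p-1)$. Consider the points $t_i=i/(d+p)$, $i=1,\dots,d+p$. For a sufficiently small $c_\ell$, at least $p$ of them satisfy $|\phi(t_i)|\ge c_\ell a$. Otherwise $|\phi|<c_\ell a$ at $d+1$ of the points, and Lagrange's formula would give $|\phi(1)|<a$. At these $p$ points, \eqref{wedge} implies
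\[
\sigma_{\ell+1}(Q(t_iy^*))=\frac{\|\wedge^{\ell+1}Q(t_iy^*)\|}{\|\wedge^\ell Q(t_iy^*)\|}\le C_\ell\,\eta .
\]
The polynomial $t\mapsto Q(ty^*)$ has degree less than $p$. Hence $Q(0)$ is a linear combination of these $p$ matrices, with coefficients bounded by $C_\ell$. So $Q(0)$ is within $C_\ell\eta$ of a matrix of rank at most $p\ell$, and $s=\sigma_{p\ell+1}(Q(0))\le C_\ell\eta$.
\end{proof}

\section{Lower bounds}\label{s:lower}
The families in this section depend only on $x=\alpha_1-x_*$, where $x_*$ is the midpoint of a grid interval. Thus $|x|\le1$ on $\cA$, and $|x|\ge\delta/2$ at all nodes.

Fix a smooth even function $\zeta$ that vanishes on $[-\frac14,\frac14]$ and equals one outside $(-\frac12,\frac12)$. Suppose that a matrix function $R$ is holomorphic for $x\ne0$, real for real $x$, and satisfies $\|R(x)\|_F\le\rho$ for complex $|x|\ge\delta/8$. Then $F(x)=\zeta(x/\delta)R(x)$ is smooth on the real line. Cauchy's estimates on discs of radius $\delta/8$ give
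\begin{equation}\label{cut}
F(0)=0,\qquad F=R\ \text{ at the nodes},\qquad\|F^{(k)}\|_F\le C\rho\,\delta^{-k}\quad(0\le k\le p).
\end{equation}
The constructions contain a number $\kappa\in(0,\frac18]$. The value $\kappa=\frac18$ proves the two theorems below, and a smaller one is used in Section~\ref{s:poly}.

\subsection{Families with equal eigenpairs}
\begin{theorem}\label{T:loweig}
Let $\ell\ge2$, $1\le j\le p$, $r<(j+1)\ell\le M$ and $N>\ell$. Then
\[
\Eeig(r)\ge c\,\Big(j+1-\frac r\ell\Big)^{1/2}\delta^{(p+1)j/(j+1)} .
\]
\end{theorem}
\begin{proof}
Let $\theta=\kappa\delta^{(p+1)/(j+1)}\le\delta/8$. Define $B(x)\in\R^{(j+1)\ell\times\ell}$ by stacking the blocks
\[
B_i(x)=\theta^{j-i}x^iI_\ell,\qquad i=0,\dots,j.
\]
For a skew-symmetric $S\in\R^{\ell\times\ell}$ with $\|S\|\le1$, the matrix $\exp(\theta S/x)$ is orthogonal for real $x\neq0$. Expand
\[
B(x)\exp(\theta S/x)=\Pi_S(x)+R_S(x),
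\]
where $\Pi_S$ collects the nonnegative powers of $x$. The $i$th blocks of the two terms are
\[
\sum_{k=0}^i\theta^{j-i+k}x^{i-k}\frac{S^k}{k!}\qquad\text{and}\qquad\theta^j\sum_{k>i}\Big(\frac\theta x\Big)^{k-i}\frac{S^k}{k!}.
\]
Hence $\|\Pi_S\|_{C^p}\le C\sqrt\ell$. For complex $|x|\ge\delta/8$ we have
\[
\|R_S(x)\|_F\le\rho:=C\sqrt\ell\,\theta^{j+1}/\delta\le C\sqrt\ell\,\delta^p .
\]
Set $Y_S(x)=\Pi_S(x)+\zeta(x/\delta)R_S(x)$. By \eqref{cut}, $\|Y_S\|_{C^p}\le C\sqrt\ell$. At the nodes $Y_S=B\exp(\theta S/x)$, so $Y_SY_S^T=BB^T$ there. All the families $Y_S$ thus have the same eigenpair data. On the other hand,
\[
Y_S(0)=\theta^jZ_S,\qquad\text{where $Z_S$ has the blocks }\ I,\ S,\ \frac{S^2}{2!},\ \dots,\ \frac{S^j}{j!}.
\]

We now choose the matrices $S$. Let $J_1$ act as $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ on each coordinate pair $(1,2),(3,4),\dots$, and as zero on a remaining coordinate. Define $J_2$ in the same way with the pairs $(2,3),(4,5),\dots$. Since $\ell\ge2$, every coordinate belongs to some pair. Consequently
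\begin{equation}\label{cover}
J_1^i(J_1^i)^T+J_2^i(J_2^i)^T\succeq I_\ell\qquad\text{for all }i\ge0.
\end{equation}
Take $S=tJ_a$ with $a\in\{1,2\}$ and $t\in\{0,\frac1j,\dots,1\}$. Then $Z_{tJ_a}=\Delta_a\,(v(t)\otimes I_\ell)$, where $v(t)=(1,t,\dots,t^j)^T$ and $\Delta_a$ is block diagonal with blocks $J_a^i/i!$. The Vandermonde matrix of the $j+1$ values of $t$ is invertible, so $\sum_tv(t)v(t)^T\succeq cI$. With \eqref{cover} this yields
\[
\sum_{a,t}Z_{tJ_a}Z_{tJ_a}^T\succeq c\sum_a\Delta_a\Delta_a^T\succeq c\,(j!)^{-2}I_{(j+1)\ell}.
\]
By \eqref{trace}, for every $W$ of dimension at most $r$, one of these $2(j+1)$ families satisfies
\begin{equation}\label{errS}
e(Y_S(0),W)\ge c\,\big((j+1)\ell-r\big)^{1/2}\theta^j,
\end{equation}
with $c$ independent of $\kappa$. Dividing the families by $C\sqrt\ell$ puts them in $\cX$ and completes the proof.
\end{proof}

\subsection{Families with equal POD spaces}
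\begin{theorem}\label{T:lowsub}
Let $p\ge1$, $\ell\ge1$ and $M,N>\ell$. Then
\[
\Esub(\ell)\ge c\,\ell^{-1/2}\,\delta^{1+(p-1)/(\ell+1)} .
\]
\end{theorem}
\begin{proof}
Let $\theta=\kappa\delta^{(p+\ell)/(\ell+1)}\le\delta/8$, and let $\mathbf e_1,\dots,\mathbf e_{\ell+1}$ be the standard basis of $\R^{\ell+1}$. Define
\[
q_i(x)=\theta\mathbf e_i+x\mathbf e_{i+1}\quad(1\le i\le\ell),\qquad
\widehat q(x)=\theta\mathbf e_{\ell+1}-\zeta(x/\delta)\,\theta\Big(-\frac\theta x\Big)^\ell\mathbf e_1,
\]
and
\[
Y=[q_1,q_2,\dots,q_\ell],\qquad Y'=[\widehat q,q_2,\dots,q_\ell].
\]
The last term of $\widehat q$ satisfies \eqref{cut} with $\rho=8^\ell\theta^{\ell+1}\delta^{-\ell}\le\delta^p$. Hence both families have $C^p$ norm at most $C\sqrt\ell$.

At a node, all the vectors $q_i$ and $\widehat q$ are orthogonal to
\[
z(x)=\big(1,\,-\theta/x,\,\dots,\,(-\theta/x)^\ell\big)^T.
\]
The vectors $q_2,\dots,q_\ell$ are linearly independent and have zero first component, while $q_1$ and $\widehat q$ have a nonzero first component. So $Y$ and $Y'$ both have rank $\ell$ at every node, and both have the POD space $z(x)^\perp$. At $x=0$, however, $YY^T+Y'Y'^T\succeq\theta^2I_{\ell+1}$. By \eqref{trace}, every space of dimension at most $\ell$ has error at least $\theta/\sqrt2$ for one of the two families. It remains to divide by $C\sqrt\ell$.
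\end{proof}

\begin{remark}[Inexact spaces]
If the sampled spaces are only known to satisfy \eqref{tau}, the H\"older dependence on $\tau$ in \eqref{sub1} cannot be improved, even for affine families. Let $0<\tau\le\delta$, replace $\widehat q$ by $\theta\mathbf e_{\ell+1}$, and choose $\theta$ from $\theta(2\theta/\delta)^\ell=\tau$. The spaces $z(x)^\perp$ then satisfy \eqref{tau} for both families. The same argument gives an error of at least $c_\ell\,\tau^{1/(\ell+1)}\delta^{\ell/(\ell+1)}$.
\end{remark}

\section{Error estimate}\label{s:error}
One more lower bound is needed, and it is elementary. The families
\[
c\,\delta^p\,\big(1-\zeta(x/\delta)\big)\,\mathbf e_i\mathbf e_1^T,\qquad i=1,\dots,\ell+1,
\]
belong to $\cX$ and vanish at all nodes. By \eqref{trace}, $\Esnap(\ell)\ge c_\ell\delta^p$.

We combine this with \eqref{order}, \eqref{LRTD} and Theorems~\ref{T:eig}, \ref{T:sub}, \ref{T:loweig} and~\ref{T:lowsub}. Theorem~\ref{T:sub} is applied with $\tau=0$, and Theorem~\ref{T:loweig} with $j=1$ and $j=p-1$. This proves the main result.

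\begin{theorem}\label{T:main}
Let $p\ge2$, $\ell\ge2$, $D\ge1$, $M\ge p\ell$, $N>\ell$ and $(\ell+1)(p-1)\delta\le1$. Then
\begin{align}
\Esnap(\ell)&\simeq\delta^p,\label{m1}\\
\Eeig(r)&\simeq\delta^{(p+1)/2}\qquad\text{for }\ \ell\le r<2\ell,\label{m2}\\
\Esub(\ell)&\simeq\delta^{1+(p-1)/(\ell+1)},\label{m3}
\end{align}
where $\simeq$ denotes two-sided bounds with constants depending only on $p$, $D$ and $\ell$. For $r=\ell$, the constants in \eqref{m2} are also independent of $\ell$. Moreover,
\begin{equation}\label{m4}
\begin{aligned}
\Eeig(r)\le\Esub(r)&\le C_\ell\,\delta^p&&\text{for }\ r\ge p\ell,\\
\Esub(r)\ge\Eeig(r)&\ge c_\ell\,\delta^{p-1/p}&&\text{for }\ r<p\ell .
\end{aligned}
\end{equation}
All lower bounds remain valid if $\cX$ is restricted to the solutions of the discrete heat equation from Lemma~\ref{L:heat}.
\end{theorem}

These orders are also those of the reduced models. Let $u_r^n\in W_h$ solve the Galerkin projection of \eqref{FOM} on $W_h$, with $u_r^0=P_{W_h}u_h^0$. The energy argument in~\cite[Section~6]{MO2} is valid for any subspace. It bounds $\sum_n\|u_h^n-u_r^n\|_1^2$ by a multiple of $\sum_n\|u_h^n-P_{W_h}u_h^n\|_1^2$. With the finite element inverse inequality we get
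\[
T\,e(X(\alpha),W)^2\le\Delta t\sum_{n=1}^N\|u_h^n-u_r^n\|_1^2\le C'h^{-2}\,T\,e(X(\alpha),W)^2,
\]
where $C'$ depends on the ellipticity, continuity and inverse inequality constants. The left inequality holds for any sequence $u_r^n$ in $W_h$. Thus, for fixed $h$, the Galerkin error has the same order in $\delta$ as the projection error, and no other projection or closure model within $W_h$ avoids the barriers.

\begin{remark}[The case $p=2$]
This is the order used in the experiments of~\cite{MO2}. Here the theorem determines what eigenpairs can give: order $3/2$ for $\ell\le r<2\ell$, and the tensor ROM's order $2$ from $r=2\ell$ on. For general $p$ we have not found the exact order of $\Eeig(r)$ for $2\ell\le r<p\ell$, nor that of $\Esub(r)$ for $\ell<r<p\ell$.
\end{remark}

\section{Examples}\label{s:ex}
The lower bounds above use families of finite smoothness that depend on $\delta$, and they use Cartesian grids. We now examine these features one at a time. Throughout this section $\ell\ge2$, $M\ge2\ell$ and $N>\ell$, and all recoveries have dimension $\ell$.

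\subsection{Polynomial dependence on the parameters}\label{s:poly}
Practical methods usually work on a stencil of fixed width. We call a recovery \emph{$L$-local} if its output at $\alpha$ depends only on the data on the $L$-stencil of $\alpha$. Such recoveries lose order even on problems for which the tensor ROM has no error.

\begin{proposition}
Let $2\le L\le1/\delta+1$. For every $L$-local recovery there is a family of rank at most $\ell$, polynomial in $\alpha_1$ of degree less than $L$ and with coefficients of norm at most one, on which the error at some $\alpha$ is at least
\[
c'\delta^{L/2}\quad\text{for eigenpair data},\qquad c'\delta^{1+(L-2)/(\ell+1)}\quad\text{for space data}.
\]
Here $c'>0$ depends only on $L$ and $\ell$. On this family, the local LRTD space built on the same stencil has zero error.
\end{proposition}
\begin{proof}
Fix $\alpha$ with $\alpha_1=x_*$. Use the families from Theorem~\ref{T:loweig} with $j=1$, or those from Theorem~\ref{T:lowsub}, taking $p=L-1$. In this proof constants depend on $L$ and $\ell$, but not on $\kappa$.

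Each family is the sum of an affine function of $x$ and a term $F$ satisfying \eqref{cut}. In both cases $\rho\le C\delta^{L-1}$ and $\rho\le C\kappa\theta$. Replace $F$ by its polynomial interpolant $F_L$ at the $L$ abscissas of the stencil. This leaves the data on the stencil unchanged, and the family still has $\ell$ columns. By \eqref{cut}, the divided differences of $F$ of order $k\le L-1$ are at most $C\rho\delta^{-k}\le C$. Newton's formula shows that $F_L$ has bounded coefficients and that
\[
\|F_L(0)\|_F\le C\rho\le C\kappa\theta .
\]
Before the replacement, one of the families had error at least $c\theta$. For small $\kappa$ it still has error at least $c\theta/2$, and scaling by a constant gives the bounds. Finally, interpolation of snapshots reproduces polynomials of degree less than $L$, so $\widetilde X=X(\alpha)$.
\end{proof}

Theorem~\ref{T:eig} with $p=L-1$ attains the order $L/2$. For $C^L$ families and a stencil of width $L$, the optimal order from eigenpairs is therefore exactly half of the order $L$ in \eqref{LRTD}. For Grassmann interpolation with $L=3$ and $\ell=9$, the worst-case order is at most $1.1$.

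\subsection{A single problem}
\begin{proposition}
Suppose that a recovery from eigenpairs is given for each $\delta$, and let $\gamma(\delta)>0$ tend to zero as $\delta\to0$. Then there is one family in $\cX$ on which the error, maximized over $\alpha$, is at least $\gamma(\delta)\delta^{(p+1)/2}$ for infinitely many $\delta$.
\end{proposition}
\begin{proof}
Set $\delta_0=1$. Given $\delta_{k-1}$, choose a smooth function $\phi_k(\alpha_1)$ supported in $(\delta_{k-1}/2,\delta_{k-1})$. Let it equal a constant $a_k>0$ on the middle third of this interval, and let $\|\phi_k\|_{C^p}\le2^{-k-p}$. Choose a grid step $\delta_k\le\delta_{k-1}/6$ with $\gamma(\delta_k)\le ca_k$, where $c$ is the constant in Theorem~\ref{T:loweig}. The middle third contains a midpoint of this grid. Let $Y^{(k)}_S\in\cX$ be the normalized families of that theorem, with $j=1$, built around this midpoint.

For any choice of the matrices $S_k$, the sum $Y=\sum_{k\ge1}\phi_kY^{(k)}_{S_k}$ belongs to $\cX$, and its terms have disjoint supports. On the grid of step $\delta_k$, all terms after the $k$th vanish, because their supports lie in $(0,\delta_k)$. The Gramians of the $k$th term on this grid do not depend on $S_k$. So the output of the $k$th recovery is determined by $S_1,\dots,S_{k-1}$. By \eqref{errS} we can choose $S_k$, inductively, to make its error at the midpoint at least $ca_k\delta_k^{(p+1)/2}$.
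\end{proof}

\subsection{Scattered samples}
\begin{proposition}
Let $\ell\ge2^D$, and replace the grid by any $K\ge1$ points of $\cA$, chosen in advance. Then $\Eeig(\ell)\ge c_\ell K^{-(p+1)/(2D)}$.
\end{proposition}
\begin{proof}
Put $\delta=cK^{-1/D}\le1$. For small $c$, a volume comparison gives a point $\alpha_*\in\cA$ at distance at least $\delta/2$ from all samples. Let $x=\alpha-\alpha_*$ and $\theta=\delta^{(p+1)/2}\le\delta$.

The left regular representation of the Clifford algebra gives anticommuting skew-symmetric orthogonal matrices $A_1,\dots,A_D$ of size $2^D$. The matrix $A(x)=\sum_ix_iA_i$ is skew-symmetric and satisfies $A(x)^2=-|x|^2I$. Hence
\[
\begin{bmatrix}A(x)\\\theta I\end{bmatrix}\exp\Big(\pm\frac{\theta A(x)}{|x|^2}\Big)=\begin{bmatrix}A(x)\mp\theta I\\\theta I\end{bmatrix}+R_\pm(x).
\]
Each block of $R_\pm$ is a series in $\theta^{k+1}|x|^{-k}I$ and $\theta^{k+1}|x|^{-k-1}A(x)$, $k\ge1$, with coefficients of modulus at most $1/k!$. Termwise differentiation gives $\|\partial^\mu R_\pm\|_F\le C\theta^2\delta^{-1-|\mu|}$ for $|x|\ge\delta/4$ and $|\mu|\le p$.

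Replace $R_\pm$ by $\zeta(|x|/\delta)R_\pm$ on the right-hand side, and append a diagonal block $I_{\ell-2^D}$. We obtain two families $Y_\pm$ of size $(\ell+2^D)\times\ell$ with $C^p$ norms at most $C_\ell$. Their Gramians agree at all samples, since the exponential is orthogonal. At $\alpha_*$ we have $Y_+Y_+^T+Y_-Y_-^T\succeq2\theta^2I$. Now apply \eqref{trace} and normalize.
\end{proof}

To guarantee an accuracy $\epsilon$ on $\cX$ at dimension $\ell\ge2^D$, any method based on eigenpairs at points chosen in advance therefore needs at least $c_\ell\,\epsilon^{-2D/(p+1)}$ full order runs. By \eqref{LRTD}, the tensor ROM needs $O(\epsilon^{-D/p})$.

\begin{thebibliography}{99}
\bibitem{ABSY} C.~Alber, M.~Bachmayr, R.~Scheichl, and H.~Yang, \emph{Efficient localised model reduction for multiscale PDEs via Grassmannian interpolation}, arXiv:2610.08657, 2026.
\bibitem{AF} D.~Amsallem and C.~Farhat, \emph{Interpolation method for adapting reduced-order models and application to aeroelasticity}, AIAA J., 46 (2008), pp.~1803--1813.
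\bibitem{BD} R.~Balan and C.~B. Dock, \emph{Lipschitz analysis of generalized phase retrievable matrix frames}, SIAM J. Matrix Anal. Appl., 43 (2022).
\bibitem{Bh} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{JZ} R.~Jensen and R.~Zimmermann, \emph{Maximum volume coordinates for Grassmann interpolation: Lagrange, Hermite, and errors}, arXiv:2506.01574, 2025.
\bibitem{MO1} A.~V. Mamonov and M.~A. Olshanskii, \emph{Interpolatory tensorial reduced order models for parametric dynamical systems}, Comput. Methods Appl. Mech. Engrg., 397 (2022), 115122.
\bibitem{MO2} A.~V. Mamonov and M.~A. Olshanskii, \emph{A priori analysis of a tensor ROM for parameter dependent parabolic problems}, arXiv:2311.07883, 2023.
\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin, \emph{A survey of optimal recovery}, in Optimal Estimation in Approximation Theory, Plenum, 1977, pp.~1--54.
\bibitem{Mus} A.~Musolas, E.~Massart, J.~M. Hendrickx, P.-A. Absil, and Y.~Marzouk, \emph{Low-rank multi-parametric covariance identification}, arXiv:2004.12102, 2020.
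\bibitem{Son} N.~T. Son, P.-Y. Gousenbourger, E.~Massart, and T.~Stykel, \emph{Balanced truncation for parametric linear systems using interpolation of Gramians: a comparison of algebraic and geometric approaches}, in Model Reduction of Complex Dynamical Systems, Birkh\"auser, 2021.
\bibitem{TE} L.~N. Trefethen and M.~Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.
\bibitem{VCG} A.~Vijaywargiya, E.~C. Cyr, and A.~Gruber, \emph{Structure-aware tensorial model reduction}, arXiv:2604.26280, 2026.
\bibitem{ZMD} R.~Zhang, S.~Mak, and D.~Dunson, \emph{Gaussian process subspace regression for model reduction}, arXiv:2107.04668, 2021.
\end{thebibliography}
\end{document}
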